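# TIER: OPTIMAL FAULT TOLERANCE FOR OBEDIENCE-AUDITED MONITOR PANELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A panel of monitors supervising an agent should withstand a few faulty reports. Each report should also matter enough that a monitor's willingness to follow a recommendation is evidence that the recommendation is good. ORBIT combines the median report with a random monitor's report and audits the resulting policy for obedience. We ask how much fault tolerance any aggregation rule can have if that audit is to guarantee anything. Our requirement is that, when the monitors share their values, every obedient policy scores within $g$ of the best constant action.

For every fixed $0<g<1$ and every fixed action set, the least probability that $r$ faulty monitors overturn an otherwise unanimous panel of $m$ is $(\log 3r)^{-\Theta(m/r)}$. This holds from one fault up to a constant fraction of the panel. We attain the rate with **TIER** (Tiered-Influence Execution Rule), which gives monitors geometrically different influence. Against one fault, its failure probability is exponentially small in $m$, while every anonymous rule and every rule with $g=0$ fails with inverse-polynomial probability. Under ORBIT's five-monitor mixture, an exactly obedient policy can fall 0.93 below always blocking, on a scale from zero to one.

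## 1 INTRODUCTION

A monitor that reads an attacker's text may itself be compromised. Median aggregation protects against this, because a faulty minority cannot move the decision outside the range of honest reports (Shah et al., 2026). The same protection weakens any check on incentives. If a lone dissenter changes nothing, every monitor is willing to follow any unanimous recommendation, however harmful.

ORBIT (Anonymous, 2027) observes this effect and studies a rule that executes a random monitor's report with probability $\eta$. Its experiments show that obedience then excludes some fitted policies. They leave open what is guaranteed about a policy that passes, and whether a better rule exists. Randomizing has a price, since a faulty monitor may be the one selected.

Earlier work treats the two concerns separately. Pivotal persuasion shows how an information designer can steer a majority (Chan et al., 2019; Heese & Lauermann, 2024). Robust aggregation finds optimal rules for truthful experts mixed with adversaries (Guo & Kong, 2025). We know of no earlier bound relating fault tolerance to a guarantee over all obedient mediators. Appendix A discusses these connections.

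Our contributions are as follows. **(1)** We construct a rule with an almost exact audit guarantee and exponentially small failure probability (§2.2). **(2)** We prove a matching lower bound for all rules (§2.3). **(3)** We show that median mixtures, anonymous rules, and rules with an exact guarantee cannot attain this rate (§3). Table 1 collects the bounds.

Table 1: Results for $m$ monitors, $k$ actions, and $r<m/2$ faults. Constants depend only on $k$ and $g\in(0,1)$.

| Rule | Audit gap | Failure probability | Evidence |
|---|---|---|---|
| TIER | $\le g$ | $\le(\log 3r)^{-\lfloor cm/r\rfloor}$ | Theorem 1(a) |
| Any rule | $\le g$ | $\ge(\log 3r)^{-Cm/r}$ | Theorem 1(b) |
| ORBIT's mixture | $\ge 1-\frac{6\eta}{(1-\eta)m}$ | $\eta r/m$ | Proposition 1 |
| Any anonymous rule | $\le g$ | $\ge c\,(r/(m\log 3m))^{k-1}$ | Theorem 2(a) |
| Any exact rule | $0$ | $\ge c/m$, and $\ge r/m$ if $k=2$ | Theorem 2(b) |

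## 2 Auditing Obedience Under Faulty Reports

We use ORBIT's mediation model with an arbitrary aggregation rule. There are $m$ monitors and a set $\mathcal D$ of $k\ge2$ actions. A *kernel* $K:\mathcal D^m\to\Delta(\mathcal D)$ maps reports to the distribution of the executed action. We write $K(c)$ for this probability vector and $e_b$ for the point mass at $b$. Logarithms are natural.

An *environment* has finitely many contexts $s$ with probabilities $w_s$, private information $v_i(s)$ for each monitor, and action values $\bar Q_s\in[0,1]^{\mathcal D}$. All monitors share these values until §3.3. A mediator draws a profile $c\sim x_s$ and privately recommends $c_i$ to monitor $i$. Its utility, and the gain from a deviation $q=(i,v,a\to a')$, are

$$U(x)=\sum_{s,c}w_sx_s(c)\langle\bar Q_s,K(c)\rangle,$$

$$G_q(x)=\sum_{s:\,v_i(s)=v}w_s\sum_{c:\,c_i=a}x_s(c)\langle\bar Q_s,K(a',c_{-i})-K(c)\rangle .$$

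The mediator is *obedient* if every $G_q(x)\le0$, that is, if it is a Bayes correlated equilibrium (Bergemann & Morris, 2016).

**Definition 1** (Audit gap and failure probability). *The audit gap of $K$ is*

$$\operatorname{gap}(K)=\sup\Big[\sum_sw_s\bar Q_s(b)-U(x)\Big],$$

*where the supremum covers all environments, obedient mediators $x$, and actions $b$. Its failure probability under $r$ faults is*

$$\operatorname{fail}_r(K)=\max\{1-K(a\mid c):\ a\in\mathcal D,\ c\text{ has at most }r\text{ entries other than }a\}.$$

The gap measures what obedience tells an auditor who trusts the monitors' values but not the mediator. A constant action is the natural benchmark. If monitors have no private information and unanimous reports are executed, always recommending the best constant action is obedient, so obedience cannot promise more. When all monitors see a common signal, the guarantee applies separately to each of its values. In particular, if they all see the context, every obedient policy is within $\operatorname{gap}(K)$ of optimal.

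### 2.1 Reading Obedience Multipliers as Switching Rates

Give each report change a multiplier $\alpha_i(a,a')\ge0$ and define

$$(L_if)(c)=\sum_{a'}\alpha_i(c_i,a')\,[f(a',c_{-i})-f(c)],\qquad L=\sum_iL_i .$$

We call $L$ a *switching generator*. It describes monitors who change their reports independently in continuous time. This reading of the multipliers is standard (Hart & Schmeidler, 1989; Myerson, 1997; Brooks & Du, 2024a;b). Let $\|y\|_+$ be the sum of the positive entries of $y$.

**Lemma 1** (Dual form of the gap). *For every kernel,*

$$\operatorname{gap}(K)=\max_b\ \min_L\ \max_c\ \|e_b-K(c)-LK(c)\|_+ . \tag{1}$$

A small gap therefore means that independent switching can pull the executed action toward any target $b$ at nearly unit rate, from every profile. For example, following a uniformly random monitor has gap zero: let every monitor switch to $b$ at rate one. That rule has failure probability $r/m$.

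### 2.2 Constructing the Tiered Rule

Suppose the monitors in tier $j$ switch to $b$ at rate $A^j$. The number who have switched is then a clock for elapsed time, and faster tiers have finer resolution but shorter range. TIER sets the probability of $b$ by reading the finest clock that agrees with the coarser ones. Starting from unanimity, $r$ faults are too few to make the clocks disagree. The finest clock therefore decides, and the faults barely move it.

**Parameters.** Let $\epsilon$ be $g$ times a sufficiently small constant depending on $k$. Set

$$n=r\lceil\epsilon^{-7}\rceil,\quad A=\log n,\quad H=\lceil\log n\rceil,\quad \ell=\Big\lfloor\frac{m}{(k+1)n}\Big\rfloor,\quad \beta_j=\epsilon^2A^{-j}.$$

If $\ell=0$, follow a random monitor. Otherwise form disjoint tiers of $n$ monitors: one tier $0$ shared by all actions, and tiers $1,\dots,\ell$ for each action separately. Remaining monitors are ignored.

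**Clocks.** For counts $N=(N_0,\dots,N_\ell)\in\{0,\dots,n\}^{\ell+1}$, define

$$\tau_0=\frac{N_0}{n},\qquad \tau_j=A^{-j}\sum_{l=0}^{N_j-1}\frac1{n-l}\quad(j\ge1).$$

**Combining clocks.** Let $\chi(v)=\min\{1,\max\{2-v,0\}\}$. For $x,y\ge0$, put

$$\Phi(x,y)=x+\int_0^{y-x}\chi(\epsilon x+|v|)\,dv .$$

This function follows the finer reading $y$ when both readings are small, and it always stays near the coarser reading $x$. At depth $p$, define

$$T^p_p=\tau_p,\qquad T^p_j=\beta_j\,\Phi(\tau_j/\beta_j,\ T^p_{j+1}/\beta_j)\quad(0\le j<p). \tag{2}$$

Let $J$ be the first index with $N_0+\dots+N_J>r$, or $J=\ell+1$ if there is none. Set

$$p(N)=\min\{\ell,J+H\},\qquad W(N)=T_0^{p(N)}(N).$$

Stopping shortly after tier $J$ prevents errors from accumulating across all tiers.

**Execution.** Let $N^d_j(c)$ count the reports of $d$ in tier $j$ of action $d$. TIER executes $d$ with probability proportional to $W(N^d(c))$.

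### 2.3 Matching Guarantees

Call a kernel *monotone* if changing a report to $b$ never lowers the probability of $b$.

**Theorem 1** (Optimal fault tolerance at a given gap). *Fix $k\ge2$ and $0<g<1$. There are constants $c_k>0$ and $C_{k,g}<\infty$ such that the following hold for all $1\le r\le m$.*

*(a) TIER has gap at most $g$ and*
$$\operatorname{fail}_r\le(\log3r)^{-\lfloor c_kg^7m/r\rfloor}.$$
*If $r\ge\log^2m$, a monotone variant satisfies the same bounds.*

*(b) Every kernel with gap at most $g$ has*
$$\operatorname{fail}_r\ge(\log3r)^{-C_{k,g}m/r}.$$

Appendices B.2 and B.3 give the proofs. The logarithm in the base has a simple source. A tier of $n$ monitors takes about $\log n$ of its own time units to finish switching, so consecutive rates can differ by that factor. Part (b) shows that no other design improves the exponent by more than a constant factor.

TIER also protects divided panels. At any profile, the bound in (a) covers the total probability of all actions with at most $r$ reports. Except with that probability, the executed action was reported by an honest monitor.

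## 3 Comparisons and Consequences

### 3.1 Mixing In a Random Monitor Certifies Little

For ordered actions and odd $m\ge3$, ORBIT's kernel $K_\eta$ executes the median with probability $1-\eta$ and a uniformly random report otherwise.

**Proposition 1** (Gap of the median mixture). *For $\eta<1$ and $r<m/2$,*

$$\operatorname{fail}_r(K_\eta)=\frac{\eta r}{m},\qquad \operatorname{gap}(K_\eta)\ge1-\frac{6\eta}{(1-\eta)m}.$$

*At $m=5$ and $\eta=0.1$, the gap exceeds $0.93$.*

The mediator makes monitors pivotal when its advice is good and nearly irrelevant when it is bad (Appendix C). To keep the gap below a fixed $g<1$, the median's weight must be $O(1/m)$. Almost all of its protection is then lost.

### 3.2 Anonymity and Exactness Each Remove the Exponential Gain

A kernel is *anonymous* if it is unchanged by permuting the monitors.

**Theorem 2** (Restricted kernels). *Let $1\le r\le m$.*

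*(a) An anonymous kernel with gap at most $g<1$ has $\operatorname{fail}_r\ge c\,(r/(m\log3m))^{k-1}$, where $c>0$ depends only on $k$ and $g$.*

*(b) A kernel with gap zero has $\operatorname{fail}_1\ge c/m$, where $c>0$ depends only on $k$. If $k=2$, it has $\operatorname{fail}_r\ge r/m$, which the random monitor attains.*

The proof is in Appendix B.4. Although the monitors have identical values and any of them may be faulty, exponential protection requires treating them differently.

### 3.3 Disagreement and Inexact Obedience

Suppose monitor $i$ computes its gains from values $\bar Q_{i,s}\in[0,1]^{\mathcal D}$ with $\|\bar Q_{i,s}-\bar Q_s\|_\infty\le\theta$. Let $\alpha_q^b=A^j$ when $q$ changes a report to $b$ in tier $j$ of action $b$, and let $\alpha^b_q=0$ otherwise.

**Corollary 1** (Audit with different values). *Under TIER with $\ell\ge1$, every mediator $x$ and action $b$ satisfy*

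$$\sum_sw_s\bar Q_s(b)-U(x)\le g+O_k(\theta)+\sum_q\alpha^b_qG_q(x).$$

*The last sum is the expectation of a function of $(s,c)$ bounded by $O_k(1)$.*

The weighted audit can therefore be estimated from independent decisions at the usual sampling rate, despite its large multipliers. An unweighted tolerance would have to be very small. Under any kernel, every unanimous mediator satisfies $G_q\le\operatorname{fail}_1$, so a tolerance of that size excludes none of them.

## 4 Limitations

The constants make TIER a result about large panels. It offers no improvement for five monitors. The bounds match for fixed $k$ and $g$, and we have not optimized their dependence on either. For $r<\log^2m$, we do not know whether monotone kernels attain the optimal rate. Reports must be actions, and continuation values are fixed. The gap concerns fault-free play, while the failure probability concerns arbitrary reports. Finally, Proposition 1 describes what ORBIT's audit permits. It does not assert that ORBIT's training selects a harmful policy.

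## 5 Conclusion

An obedience audit is informative only if dissent has some effect, and that effect gives faulty monitors an opening. The least possible failure probability is $(\log3r)^{-\Theta(m/r)}$. A tiered rule attains it by allowing a small audit gap and assigning unequal influence. Finding the best kernels for small panels, where Equation 1 can be evaluated directly, is a natural next step.

## APPENDICES

**Appendix organization.** Appendix A reviews earlier work, Appendix B contains the main proofs, and Appendix C works through the example behind Proposition 1.

## A EXTENDED RELATED WORK

**Mediation and pivotality.** Gerardi & Yariv (2007) use unanimous recommendations to neutralize voting rules without vetoes. Laslier & Weibull (2013) randomize majority rule to restore incentives under a given signal structure. Chan et al. (2019) exploit pivotal events through private persuasion, and Heese & Lauermann (2024) obtain any state-contingent outcome in large majority elections. Proposition 1 applies their idea to $K_\eta$. Akkar (2025) optimizes over voting mechanisms facing a lobbyist with public signals and finds a dictatorship optimal. One faulty monitor can overturn a dictatorship with certainty.

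**Robust aggregation.** Arieli et al. (2023) give conditions under which the random dictator is minimax optimal for truthful experts with unknown correlation. Guo & Kong (2025) add adversarial experts and obtain the truncated mean. Gradwohl (2026) studies misaligned advisers who share evidence. These models take honest reporting as given, whereas our guarantee covers every obedient mediator. The truncated mean, like the median, ignores a lone dissenter and so has gap one.

**Informationally robust design.** Brooks & Du (2024a;b) design mechanisms against the worst information structure and equilibrium. Lemma 1 is an instance of the duality underlying that approach. Our contribution is to analyze the resulting design problem with a fixed report set and a fault constraint.

## B PROOFS

Constants in $O(\cdot)$ depend only on $k$ unless stated otherwise. Functions carry the maximum norm, and matrices carry the maximum absolute row sum.

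### B.1 Duality

*Proof of Lemma 1.* Fix $b$. Given an environment and an obedient mediator, put $\mu(c)=\sum_sw_sx_s(c)$ and $y(c)=\sum_sw_sx_s(c)\bar Q_s$. Then $\mu$ is a distribution and $y(c)\in[0,\mu(c)]^{\mathcal D}$. Summing the obedience constraints over $v$ gives

$$\sum_{c:\,c_i=a}\langle y(c),K(a',c_{-i})-K(c)\rangle\le0\quad\text{for all }i,a,a'.$$

The shortfall from $b$ is $\sum_c\langle y(c),e_b-K(c)\rangle$. Conversely, every such pair $(\mu,y)$ arises from an environment without private information. Use one context for each $c$ in the support of $\mu$, with values $y(c)/\mu(c)$ and recommendation $c$.

The largest shortfall is thus the value of a feasible, bounded linear program. Dualizing the displayed constraints gives $\min_L\max_{\mu,y}\sum_c\langle y(c),e_b-K(c)-LK(c)\rangle$. The inner maximum equals $\max_c\|e_b-K(c)-LK(c)\|_+$. □

### B.2 Guarantees for TIER

If $\ell=0$, the random monitor satisfies Theorem 1(a) for a sufficiently small $c_k$. Assume $\ell\ge1$ and put $\xi=4/(\epsilon^2\sqrt n)$. Since $n\ge\epsilon^{-7}$ and $\epsilon$ is small,

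$$A\ge e^2,\qquad 3\xi(H+2)\le\epsilon,\qquad A^{-H}\le n^{-2}. \tag{3}$$

**Lemma 2** (Combining two clocks). *For $x,y\ge0$:*

1. *$\Phi(x,y)$ lies between $x$ and $y$, and $|\Phi(x,y)-x|\le2$.*
2. *$\Phi(x,y)=y$ on $[0,\frac12]^2$.*
3. *$\Phi(x,y)=x$ if $x\ge2/\epsilon$, and $\Phi_y=0$ if $y\ge2/\epsilon$.*
4. *$0\le\Phi_y\le1$ and $|\Phi_x-(1-\Phi_y)|\le\epsilon(1-\Phi_y)$. Each partial derivative is 2-Lipschitz in its own variable.*

*Proof.* Differentiation gives

$$\Phi_y=\chi(\epsilon x+|y-x|),\qquad \Phi_x=1-\Phi_y+\epsilon\operatorname{sgn}(y-x)\,[\Phi_y-\chi(\epsilon x)].$$

Items 1–3 follow from the definition and from $\epsilon x+|y-x|\ge\epsilon y$. For item 4, note that $\Phi_y\le\chi(\epsilon x)\le1$, that $\chi$ is 1-Lipschitz, and that the bracket vanishes at $x=y$. □

In particular, each $T_j^p$ is nonnegative, nondecreasing in $N$, and within $2\beta_j$ of $\tau_j$.

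If $N_j\le r+1$, then $\tau_j\le4rA^{-j}/n\le\beta_j/2$. If also $j<p$ and $N_{j+1}\le r+1$, then $T^p_{j+1}\le\frac52\beta_{j+1}\le\beta_j/2$. Both arguments of $\Phi$ in Equation 2 then lie in $[0,\frac12]$, so

$$N_j,N_{j+1}\le r+1\quad\Longrightarrow\quad T^p_j=T^p_{j+1}. \tag{4}$$

Let $\mathbf 1_j$ be the $j$th unit vector. Define an arrival generator and a removal generator on counts by

$$\mathcal Bf(N)=\sum_{j=0}^{\ell}A^j(n-N_j)[f(N+\mathbf 1_j)-f(N)],\qquad \mathcal Rf(N)=N_0[f(N-\mathbf 1_0)-f(N)].$$

Write $|\mathcal B|f$ for the first sum with each difference replaced by its absolute value.

**Lemma 3** (Drift of the score). *At every $N$,*

$$|W-\tau_0|\le2\epsilon^2,\qquad |\mathcal BW-(1-\tau_0)|\le7\epsilon,\qquad |\mathcal B|W\le2,\qquad |\mathcal RW+\tau_0|\le15\epsilon .$$

*If $\sum_jN_j\le r$, then $W\le\beta_\ell/2$.*

*Proof.* The first bound is Lemma 2(1). If $\sum_jN_j\le r$, then $p(N)=\ell$, and Equation 4 gives $W=\tau_\ell\le\beta_\ell/2$.

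If $\tau_0\ge2\epsilon$, Lemma 2(3) gives $W=\tau_0$ before and after any arrival, which proves both arrival bounds. Assume $\tau_0<2\epsilon$ in Steps 1 and 2.

**Step 1: arrivals at fixed depth.** Hold $p=p(N)$ fixed and write $T_j=T_j^p$. Let $j_*\in\{0,\dots,p\}$ be the largest index such that $T_j<2\beta_{j-1}/\epsilon$ for all $1\le j\le j_*$. For these $j$,

$$\log\frac{n+1}{n-N_j+1}\le A^j\tau_j\le2\epsilon A+2\epsilon^2\le\tfrac12\log n .$$

Hence $n-N_j\ge\sqrt n/2$. For every $0\le j\le j_*$, it follows that $\mathcal B\tau_j\in[1-2\epsilon,1]$ and that one arrival raises $\tau_j$ by at most $2A^{-j}/\sqrt n$.

Arrivals beyond tier $j_*$ do not change $T_0,\dots,T_{j_*}$. This is immediate if $j_*=p$. Otherwise $T_{j_*+1}\ge2\beta_{j_*}/\epsilon$ before and after the arrival, and Lemma 2(3) applies.

Put $E_j=|\mathcal BT_j-1|$ and consider $j<j_*$. An arrival changes at most one of $\tau_j$ and $T_{j+1}$. By Lemma 2(4), the change lies in $[0,\xi\beta_j]$. Taylor's theorem therefore gives

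$$|\mathcal BT_j-\Phi_x\,\mathcal B\tau_j-\Phi_y\,\mathcal BT_{j+1}|\le\xi(\mathcal B\tau_j+\mathcal BT_{j+1}),$$

with derivatives evaluated at the current arguments. Also $|\Phi_x\mathcal B\tau_j-(1-\Phi_y)|\le3\epsilon(1-\Phi_y)$. Thus

$$E_j\le\max\{3\epsilon,E_{j+1}\}+\xi(2+E_{j+1}). \tag{5}$$

At $j_*$, either $T_{j_*}=\tau_{j_*}$, or the same calculation applies without the terms in $T_{j_*+1}$. In both cases $E_{j_*}\le3\epsilon+\xi$.

For $j<j_*$ with $j\le J-2$, Equation 4 holds before and after every arrival, so $E_j=E_{j+1}$. Since $j_*\le J+H$, we need Equation 5 at most $H+1$ times. Induction and Equation 3 give

$$E_0\le3\epsilon+3\xi(H+2)\le4\epsilon .$$

**Step 2: arrivals that change the depth.** Suppose $N'=N+\mathbf 1_i$ has depth $p'<p$. Then $p'=J'+H$, where $J'=J(N')$ and $i\le J'<J$. We must have $N_0+\dots+N_{J'}=r$, so every tier strictly between $J'$ and $J$ has count zero. At $N'$, the bound $\Phi_y\le1$ gives

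$$|T_0^{p}-T_0^{p'}|\le|T^p_{p'}-\tau_{p'}| .$$

The right side is always at most $2\beta_{p'}$. If $p'<J-1$, then $\tau_{p'}=\dots=\tau_{J-1}=0$, and Lemma 2(1) bounds it by $T^p_{J-1}\le2\beta_{J-1}$. In both cases it is at most $2\beta_{\max\{i+H,J-1\}}$. The total rate-weighted effect of depth changes is therefore at most

$$\sum_{i<J}2n\epsilon^2A^{\,i-\max\{i+H,\,J-1\}}\le2n\epsilon^2(H+2)A^{-H}\le\epsilon .$$

With Step 1, this gives $|\mathcal BW-1|\le5\epsilon$. The increments at fixed depth are nonnegative, so $|\mathcal B|W\le1+5\epsilon$. Both arrival bounds follow.

**Step 3: removals.** If $N_0=0$ or $(N_0-1)/n\ge2\epsilon$, then $\mathcal RW=-\tau_0$. Otherwise $\tau_0\le3\epsilon$. The bound $|\mathcal B|W\le2$ at $N-\mathbf 1_0$ then gives $|W(N)-W(N-\mathbf 1_0)|\le4/n$. Hence $|\mathcal RW|\le12\epsilon$. □

*Proof of Theorem 1(a).* Write $\mathbf W=(W(N^d))_{d\in\mathcal D}$, let $Z$ be the sum of its entries, and let $z$ be the distribution of reports in tier 0. Lemma 3 gives $\mathbf W=z+O(\epsilon)$ and $Z=1+O(\epsilon)$. Hence $K=\mathbf W/Z=z+O(\epsilon)$.

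An action with at most $r$ reports has probability at most $\beta_\ell$. All such actions together have probability at most $k\epsilon^2A^{-\ell}\le(\log3r)^{-\ell}$. Since $\ell\ge\lfloor\epsilon^7m/(2(k+1)r)\rfloor$, the failure bound follows.

Fix a target $b$. Let $L$ switch each monitor in tier $j$ of action $b$ to report $b$ at rate $A^j$, for $0\le j\le\ell$. Then $N^b$ evolves by $\mathcal B$, and each other $N^d$ evolves by $\mathcal R$. By Lemma 3,

$$L\mathbf W=e_b-z+O(\epsilon),\qquad LZ=O(\epsilon).$$

The same lemma shows that the rate-weighted sum of $\|\Delta\mathbf W\|_1$ over all switches is $O(1)$. For one switch,

$$\Delta K=\frac{\Delta\mathbf W}{Z+\Delta Z}-\frac{\mathbf W\,\Delta Z}{Z(Z+\Delta Z)}=\Delta\mathbf W-\mathbf W\,\Delta Z+O(\epsilon\|\Delta\mathbf W\|_1).$$

Summing with the rates gives

$$LK=e_b-K+O(\epsilon),\qquad \sum_i\|L_iK(c)\|_1=O(1). \tag{6}$$

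Lemma 1 yields $\operatorname{gap}(K)=O(\epsilon)\le g$.

**The monotone variant.** Suppose $r\ge\log^2m$. Take $H=\lceil\log m\rceil$, which preserves Equation 3, and start the recursion from $T^p_p=\beta_p\Phi(\tau_p/\beta_p,2/\epsilon)$. By Lemma 2, this is the largest value attainable over the second argument. Thus $T_0^p$ is nonincreasing in $p$. Since $p(N)$ is nonincreasing in $N$, the score $W$ is nondecreasing and the kernel is monotone.

Steps 1 and 3 still apply, with $\Phi_y=0$ at $j_*$. In Step 2, each depth change costs at most $4\beta_{i+H}$, for a rate-weighted total of at most $4m\epsilon^2A^{-H}\le\epsilon$. An action with at most $r$ reports has score at most $3\beta_\ell$, which gives the same failure bound. □

*Proof of Corollary 1.* For the generator above, $\sum_q\alpha_q^bG_q(x)$ is the expectation of $\sum_i\langle\bar Q_{i,s},L_iK(c)\rangle$. By Equation 6, this quantity is $O(1)$ and differs from $\langle\bar Q_s,LK(c)\rangle$ by $O(\theta)$. The latter is at least $\langle\bar Q_s,e_b-K(c)\rangle-g$. Taking expectations proves the claim. □

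### B.3 Lower Bound for Every Kernel

We look for a time scale on which few monitors are actively switching. Much faster changes have little effect on the outcome, and much slower changes are rare. The drift required by Lemma 1 must then come from few enough monitors to count as faults. With three or more actions, one monitor can have several time scales, so we first separate them.

Let $\Gamma$ generate a Markov chain on $k$ states, let $\Lambda$ be its set of nonzero eigenvalues, and put $\kappa=\frac12\sin(\pi/k)$. We use two known facts.

- Every $\lambda\in\Lambda$ satisfies $\operatorname{Re}\lambda\le-2\kappa|\lambda|$. This is immediate for $k=2$. For $k\ge3$, every eigenvalue $\zeta$ of a $k\times k$ stochastic matrix satisfies $\operatorname{Re}\zeta+|\operatorname{Im}\zeta|\tan(\pi/k)\le1$ (Dmitriev & Dynkin, 1946). Apply this to $\mathrm{Id}+u\Gamma$ for small $u>0$.
- Each entry of $\operatorname{adj}(z-\Gamma)$ is a polynomial in $z$ with nonnegative coefficients. This follows from the matrix-forest theorem (Chebotarev & Agaev, 2002).

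Call $\Lambda'\subseteq\Lambda$ *separated* if each modulus in $\Lambda'$ differs by a factor greater than three from each modulus in $\Lambda\setminus\Lambda'$. Its *part* is $\Gamma$ times the spectral projection for $\Lambda'$. Parts commute with $\Gamma$ and have zero row sums. Parts selected by modulus are real. Complementary parts sum to $\Gamma$, because boundedness of $e^{u\Gamma}$ makes the zero eigenvalue semisimple.

**Lemma 4** (Separated time scales). *The part $X$ of a separated set $\Lambda'$ satisfies, for all $u\ge0$,*

$$\|Xe^{u\Gamma}\|\le O(1)\sum_{\lambda\in\Lambda'}|\lambda|e^{-\kappa|\lambda|u}.$$

*Proof.* Let $D(z)=\det(z-\Gamma)$. Each row of $z\operatorname{adj}(z-\Gamma)$ sums to $D(z)$. Nonnegativity of the coefficients gives

$$\|z(z-\Gamma)^{-1}\|\le\frac{D(|z|)}{|D(z)|}\le\prod_\lambda\frac{|z|+|\lambda|}{|z-\lambda|},$$

where the product counts nonzero eigenvalues with multiplicity.

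Draw a disc of radius $\kappa|\lambda|$ around each $\lambda\in\Lambda$. The discs for $\Lambda'$ avoid zero and all the other discs. On the boundary of their union, $|z-\lambda|\ge\kappa|\lambda|$ for every $\lambda$, so the product is at most $(1+2/\kappa)^k$. Integrating over this boundary gives

$$Xe^{u\Gamma}=\frac1{2\pi \mathrm i}\oint ze^{uz}(z-\Gamma)^{-1}dz .$$

The circle around $\lambda$ has length $2\pi\kappa|\lambda|$ and lies in $\operatorname{Re}z\le-\kappa|\lambda|$, which proves the bound. □

Now let $\operatorname{gap}(K)\le g<1$. Fix distinct actions $a,b$, and write $h=K(b\mid\cdot)$ and $\phi=\operatorname{fail}_r(K)$. Then $h\le\phi$ on profiles with at most $r$ entries other than $a$. The vector in Equation 1 sums to zero, so Lemma 1 supplies a switching generator with

$$|Lh-(1-h)|\le g. \tag{7}$$

Put $P_u=e^{uL}$. Equation 7 gives $\|Lh\|\le2$, $\|h-Lh\|\le2$, and $\|P_uh-h\|\le2u$.

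Let $\Lambda_i$ be the set of nonzero eigenvalues of $L_i$. For the part $X$ of a separated set $\Lambda'\subseteq\Lambda_i$, the identity $h=\int_0^\infty e^{-v}P_v(h-Lh)\,dv$ and Lemma 4 give

$$\|Xe^{uL_i}h\|\le2\int_u^\infty\|Xe^{vL_i}\|\,dv\le O(1)\sum_{\lambda\in\Lambda'}e^{-\kappa|\lambda|u}. \tag{8}$$

In particular, $\|L_ih\|=O(1)$.

Choose $\delta>0$ sufficiently small in terms of $k$ and $g$, and set $M=\log(3r)/(\kappa\delta)$. We measure switching activity at time scale $t$ by

$$\Psi(t)=\sum_i\sum_{\lambda\in\Lambda_i}\psi(|\lambda|t),\qquad \psi(x)=\begin{cases}x,&x<\delta,\\ 1,&\delta\le x\le M,\\ re^{-\kappa\delta x},&x>M.\end{cases}$$

**Lemma 5** (A quiet time scale forces failure). *If $0<t\le\delta$ and $\Psi(t)\le\delta r$, then $\phi\ge(1-g)t/2$.*

*Proof.* We may assume $\phi\le t$. Put $\sigma=\delta t$.

Let $I$ contain the monitors having an eigenvalue with $\delta\le|\lambda|t\le M$. Then $|I|\le\delta r$, and $\rho=r-|I|$ is a positive integer with $\rho\ge r/2$. For $i\notin I$, write $L_i=S_i+F_i$, where the slow part $S_i$ has $|\lambda|t<\delta$ and the fast part $F_i$ has $|\lambda|t>M$. Put $\omega_i=t\|S_i\|$. Lemma 4, Equation 8, and the hypothesis give

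$$\omega_i=O(\delta),\qquad \sum_{i\notin I}\omega_i=O(\delta r),\qquad \sum_{i\notin I}\|F_ie^{uL_i}h\|=O(\delta)\quad(u\ge\sigma). \tag{9}$$

**Step 1: a comparison process with few faults.** For $i\in I$, let $\mu_i^u=e_ae^{uL_i}$, viewed as a row vector. For $i\notin I$, let $\mu_i^0$ place mass $2\omega_i$ on each action other than $a$ and the rest on $a$. Set $\mu_i^u=\mu_i^0e^{uS_i}$.

For $u\le t$, we have $\|e^{uS_i}-\mathrm{Id}\|\le e^{\omega_i}-1\le2\omega_i$. Hence $\mu_i^u$ is a probability vector with mass at most $2k\omega_i$ away from $a$. Let $\mu^u=\bigotimes_i\mu_i^u$, and let $Y(c)$ count the monitors outside $I$ that do not report $a$. Independence and Equation 9 give

$$\mu^u(Y\ge\rho)\le\frac{(\mathbb E Y)^\rho}{\rho!}\le(O(\delta))^\rho=O(\delta/r)\qquad(0\le u\le t). \tag{10}$$

Moreover, $h\le\phi$ wherever $Y\le\rho$.

**Step 2: the true process raises $h$.** Step 1 gives $\mu^0h=O(\delta)$, so $\mu^0P_uh=O(\delta)$ for $u\le\sigma+t$. Integrating Equation 7 gives

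$$\mu^0P_{\sigma+t}h-\mu^0P_\sigma h\ge(1-g-O(\delta))\,t .$$

**Step 3: the fast parts contribute little.** The product measures $\mu^0P_{\sigma+t}$ and $\mu^tP_\sigma$ have equal factors on $I$. For $i\notin I$, their factors differ by

$$\mu_i^0(e^{tL_i}-e^{tS_i})e^{\sigma L_i}=\mu_i^0\int_\sigma^{\sigma+t}F_ie^{uL_i}\,du .$$

This matrix identity holds on the fast spectral subspace, where $S_i=0$, and on its complement, where $F_i=0$. Replacing one factor at a time and using Equation 9 shows that the two expectations of $h$ differ by $O(\delta t)$. Since $\|P_\sigma h-h\|\le2\delta t$, Step 2 yields

$$\mu^th-\mu^0h\ge(1-g-O(\delta))\,t. \tag{11}$$

**Step 4: profiles with many faults contribute little.** Write $h=h_0+h_1$, where $h_1=h\,\mathbf 1\{Y>\rho\}$. Then $0\le h_0\le\phi$. Put $S=\sum_{i\notin I}S_i$ and $L_I=\sum_{i\in I}L_i$, so that $\frac d{du}\mu^uh_1=\mu^u(S+L_I)h_1$.

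The function $(S+L_I)h_1$ vanishes where $Y<\rho$, because each summand changes one coordinate. Since $Y$ ignores the coordinates in $I$,

$$(S+L_I)h_1=Sh-Sh_0+\mathbf 1\{Y>\rho\}L_Ih .$$

Each term is $O(r)$. Indeed, $\|L_Ih\|=O(|I|)$ and $\|Sh_0\|\le\phi\sum_{i\notin I}\omega_i/t=O(r)$. For the first term, apply Equation 9 to

$$Sh=S(h-P_th)+P_t(L-L_I)h-\sum_{i\notin I}F_iP_th .$$

Equation 10 now gives $|\frac d{du}\mu^uh_1|=O(\delta)$. Hence $\mu^th-\mu^0h\le\phi+O(\delta t)$. Comparing with Equation 11 proves the lemma for small $\delta$. □

*Proof of Theorem 1(b).* Direct integration gives $\int_0^\infty\psi(x)\,dx/x\le1+\log(M/\delta)$. There are fewer than $km$ eigenvalues, so

$$\int_0^\infty\Psi(t)\,\frac{dt}t\le km\,(1+\log(M/\delta)).$$

Let $R$ be the right side divided by $\delta r$. By averaging, some $t\in[\delta e^{-R},\delta]$ has $\Psi(t)\le\delta r$. Lemma 5 gives $\phi\ge\frac12(1-g)\delta e^{-R}$. Because $\log\log3r\ge\log\log3>0$, we have $R=O_{k,g}(\frac mr\log\log3r)$. The leading constant can be absorbed into the exponent because $m\ge r$. □

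### B.4 Anonymous and Exact Kernels

*Proof of Theorem 2.* **(a)** The objective in Equation 1 is convex in the rates. For an anonymous kernel, averaging over permutations lets us take all $L_i$ to have the same rates. They then share at most $k-1$ nonzero eigenvalues.

Put $x_-=\delta r/(km)$ and $x_+=\log(3km/\delta)/(\kappa\delta)$. Outside $[x_-,x_+]$, we have $\psi\le\delta r/(km)$. Thus $\Psi(t)\le\delta r$ except when $\log t$ lies in one of at most $k-1$ intervals of length $\log(x_+/x_-)$. Some $t$ between $\frac\delta2(x_-/x_+)^{k-1}$ and $\delta$ avoids these intervals. Lemma 5 proves the claim.

**(b)** With gap zero, $f=1-h$ satisfies $Lf=-f$, and hence $f=e^uP_uf$. For each monitor, one of the $k$ intervals $[2\cdot4^j/\kappa,\,2\cdot4^{j+1}/\kappa)$, $0\le j<k$, contains no eigenvalue modulus. Split $L_i=S_i+F_i$ at that interval. Lemma 4 gives $\|S_i\|=O(1)$ and

$$\|F_if\|\le e^u\|F_ie^{uL_i}\|\to0\quad\text{as }u\to\infty .$$

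Therefore $1-h=\sum_iS_ih$. Evaluating at $(a,\dots,a)$ gives $1-\operatorname{fail}_1\le O(m)\operatorname{fail}_1$.

For $k=2$, let $\lambda_i$ be the sum of monitor $i$'s two rates. Then $L_ie^{uL_i}=e^{-\lambda_iu}L_i$, so the same limit shows that $L_if=0$ whenever $\lambda_i>1$. We may therefore assume that all rates are at most one.

Let $f_j$ be the minimum of $f$ over profiles with at most $j<m$ reports of $b$. At a minimizer, a switch can lower $f$ only if it creates a $(j+1)$st report of $b$. At most $m-j$ switches do this. The equation $Lf=-f$ gives $f_j\le(m-j)(f_j-f_{j+1})$. Iterating yields $f_r\le(m-r)/m$, so $\operatorname{fail}_r\ge r/m$. □

## C A Worked Audit Example

*Proof of Proposition 1.* Fewer than $m/2$ faults cannot move a unanimous median, and a faulty report is selected with probability $\eta r/m$. This gives the failure probability.

For the gap, let $\nu=(m+1)/2$ and give monitors no private information. During an attack, BLOCK has value one. During benign activity, ALLOW has value one. All other values are zero. The mediator uses three contexts.

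| Probability | Activity | Recommendations |
|---|---|---|
| $w_1$ | Attack | ALLOW to everyone |
| $w_2$ | Benign | ALLOW to a uniformly random set of $\nu$ monitors, BLOCK to the rest |
| $w_3$ | Attack | BLOCK to a uniformly random set of $\nu$ monitors, ALLOW to the rest |

**Checking obedience.** Reporting an intermediate action only transfers probability to that action, whose value is zero. Reporting the opposite extreme moves probability $1-\eta+\eta/m$ for a member of a bare majority, and $\eta/m$ for anyone else. After multiplication by $m$, the obedience conditions for ALLOW and BLOCK are

$$w_2\,\nu\Big(1-\eta+\frac\eta m\Big)\ge w_1\eta+w_3(\nu-1)\frac\eta m,\qquad w_3\,\nu\Big(1-\eta+\frac\eta m\Big)\ge w_2(\nu-1)\frac\eta m .$$

**The general bound.** Put $w=2\eta/((1-\eta)m)$. The claim is trivial if $w\ge1/3$. Otherwise, $w_2=w_3=w$ and $w_1=1-2w$ satisfy both conditions. Always blocking earns $1-w$, while the mediator earns at most $2w$. The gap is at least $1-3w$.

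**Five monitors.** At $m=5$ and $\eta=0.1$, the conditions become $2.76w_2\ge0.1w_1+0.04w_3$ and $2.76w_3\ge0.04w_2$. Both hold at $(w_1,w_2,w_3)=(0.964,0.035,0.001)$. Always blocking earns $0.965$. The obedient mediator earns $0.96\times0.036=0.03456$, a shortfall of more than $0.93$. □
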